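\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\G}{\mathcal G}
\newcommand{\XX}{\mathcal I}
\newcommand{\DD}{\mathcal D}
\newcommand{\cost}{\mathsf S}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\Alt}{Alt}
\newcommand{\scal}[2]{\left\langle{#1},{#2}\right\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{On Depth in Invariant and Selective Representations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One layer of dot products, nonlinearities and group averages can be invariant to a finite group and separate all its orbits, but it may need exponentially many units. We determine when a bounded number of further layers gives an exponential saving. For the symmetry group of the $n$-ary tree of height $L$, polynomially many units suffice with $L$ layers, while $L-1$ layers need $2^{n^{1/5}}$. This holds for arbitrary nonlinearities under any form of weight sharing, and for exactly invariant sigmoidal networks with no assumption on the weights. Conversely, any fixed depth can be reduced to one layer at subexponential cost, unless a subgroup of small index maps onto a large alternating group. A dichotomy follows for every class of finite groups: either each added layer can give an exponential saving, or no fixed number of layers can.
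\end{abstract}

\section{Introduction}

What do additional layers contribute to a representation that has to be invariant to a group of transformations and selective between its orbits? Anselmi, Rosasco and Poggio \cite{ARP} showed that, in principle, one layer is enough: the distributions of the dot products of an image with transformed templates determine its orbit. They went on to outline a multilayer version, in which each layer forms distributions of the distributions below it, and left open how the number of layers affects the result. The question matters for their account of the visual cortex \cite{ALR}, which is meant to explain a hierarchy. Since one layer is already selective, we take it to be a question about cost, namely the number of units, or transformed templates, that must be stored.

Much is now known about one layer. In dimension $d$, about $2d$ generic measurements separate all orbits \cite{DG,CIMP,BT,Amir}, but each measurement may pool over the whole group. The same is true of the universal one layer networks in \cite{Rav}. Maron et al.\ \cite{Maron} gave a lower bound on the tensor order of invariant networks, and Zweig and Bruna \cite{ZB} separated two architectures for sets. Neither result distinguishes between depths. Equivariant layers for nested symmetries were described in \cite{WAR}. Pacini et al.\ \cite{Pacini} characterized the pairs separated by a given equivariant architecture, and showed that repeating a layer eventually stops helping.

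Depth separations for ordinary networks \cite{ES,Tel}, including the recent exponential hierarchy for ReLU networks \cite{Safran}, concern a chosen target function and restricted nonlinearities. Here only the group and the data are given, and the network may compute any selective invariant with any nonlinearities. The closest results are about symmetric circuits \cite{AD}. Rossman \cite{Ros} and He and Rossman \cite{HR} proved nearly tight size--depth tradeoffs for symmetric formulas, with majority gates in the latter case. Between two fixed depths, their gaps are quasi-polynomial. Dawar et al.\ \cite{DDPS} study depth hierarchies and depth reduction for symmetric algebraic circuits computing a given polynomial.

Our first result concerns images made of parts within parts, nested $L$ times, where the $n$ subparts of each part can be permuted. A hierarchy of $L$ pooling layers is selective with polynomially many units. With $L-1$ layers, $2^{n^{1/5}}$ units are needed. Our second result is a general method for replacing many layers by one. Its cost is quasi-polynomial for Abelian groups, with the optimal exponent, and subexponential for solvable groups. In general it is controlled by the largest alternating quotient of a subgroup of small index. Our main conclusion combines the two: this quantity decides, for every class of finite groups and every pair of fixed depths, whether the larger depth can be exponentially cheaper. Throughout, an exponential gap means size $S$ against size $2^{S^{\epsilon}}$ for a fixed $\epsilon>0$.

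Section~\ref{sec:def} introduces the networks we study, and Section~\ref{sec:share} explains why weight sharing is no restriction for sigmoidal units. The depth hierarchy is proved in Section~\ref{sec:tree}, the depth reduction in Section~\ref{sec:collapse}, and the dichotomy in Section~\ref{sec:dich}. Section~\ref{sec:end} contains some comments and open questions.

\section{Invariant and Selective Networks}\label{sec:def}

The data space is $\XX=\R^d$, whose elements we call images, and $\G$ is a finite group acting orthogonally on it. We write $I\sim I'$ if $I'=gI$ for some $g\in\G$. As in \cite{ARP}, a representation $\mu:\XX\to\R^p$ is \emph{invariant} if $I\sim I'$ implies $\mu(I)=\mu(I')$. It is \emph{selective} on a union of orbits $\DD\subseteq\XX$ if the converse holds for all $I,I'\in\DD$. Logarithms are in base two.

\begin{definition}[Network]
A network of depth $L$ has a finite set of units $U=U_1\sqcup\dots\sqcup U_L$, where layers may be empty. Each unit $u$ has an input $z_u:\XX\to\R$, an arbitrary nonlinearity $\eta_u:\R\to\R$, and a response $a_u=\eta_u\circ z_u$. For $u\in U_\ell$,
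\begin{equation}\label{eq:unit}
z_u=\lambda_u+\sum_{v\in U_1\cup\dots\cup U_{\ell-1}}w_{uv}a_v,
\end{equation}
with $\lambda_u$ affine and $w_{uv}\in\R$. The network computes a representation $\mu$ whose coordinates have the form \eqref{eq:unit}, with the sum taken over all of $U$. Its size is $|U|$. It is sigmoidal if $\eta_u=\tanh$ for all $u$.
\end{definition}

\begin{definition}[$\G$-Network]
A network is a $\G$-network if $\mu$ is invariant and $\G$ acts on each layer in such a way that
$$
\eta_{gu}=\eta_u,\qquad z_{gu}(gI)=z_u(I),\qquad \forall g\in\G,\ u\in U,\ I\in\XX .
$$
Its range is the size of the largest orbit of $\G$ on $U$.
\end{definition}

\begin{example}
The measurement $\sum_{t'\in\G t}\eta(\scal{I}{t'})$, which is the group average of \cite{ARP} up to normalization, is a $\G$-network of depth one and range $|\G t|$. Pooling is linear, so a module of simple and complex cells counts as one layer. More generally, any network that alternates pointwise nonlinearities with equivariant affine maps into permutation representations, and ends with an invariant affine map, is a $\G$-network. This includes group convolutional networks. It also includes graph networks on $N$ vertices with tensors of order $q$, whose range is at most $N^q$ whatever the number of channels.
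\end{example}

\begin{definition}[Cost of Selectivity]
We denote by $\cost_L(\G,\DD)$ the least size of a $\G$-network of depth $L$ that is selective on $\DD$.
\end{definition}

Our selective networks are built from the following special case of the finite witness theorem of \cite{Amir}.

\begin{lemma}\label{lem:pool}
Let $\phi_1,\dots,\phi_n:\R^d\to\R^p$ be real analytic. There exist $(w_j,b_j)\in\R^p\times\R$ such that the numbers
$$
\sum_{i=1}^n\tanh\big(\scal{w_j}{\phi_i(I)}+b_j\big),\qquad j=1,\dots,2d+1,
$$
determine the multiset $\{\phi_1(I),\dots,\phi_n(I)\}$ for all $I\in\R^d$.
\end{lemma}

\begin{proof}
For $\theta=(w,b)$, let $F(I,I';\theta)$ be the difference of the sums at $I$ and $I'$. The functions $b\mapsto\tanh(c+b)$, $c\in\R$, have disjoint sets of complex poles, so they are linearly independent. If the two multisets differ, choosing $w$ to be injective on their union therefore shows that $F(I,I';\cdot)\not\equiv0$. By analyticity, at each zero of this function there is a multi-index $\beta$ with $\partial_\theta^\beta F=0$ and $\nabla_\theta\partial_\theta^\beta F\neq0$.

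Hence the tuples $(I,I',\theta_1,\dots,\theta_{2d+1})$ with different multisets and equal sums lie in countably many submanifolds of codimension $2d+1$. Since $(I,I')$ has only $2d$ coordinates, their projection to the space of the $\theta_j$ has measure zero.
\end{proof}

Taking $\phi_g(I)=g^{-1}I$ gives $\cost_L(\G,\XX)\le\cost_1(\G,\XX)\le(2d+1)|\G|$. Thus selectivity is possible at every depth.

\section{From Invariance to Weight Sharing}\label{sec:share}

One might hope to save units by computing an invariant function without weight sharing. For sigmoidal networks this is not possible. The fact is a consequence of identifiability \cite{Suss,VB}, as explained in \cite{SMBK}. We need a version that allows skip connections and counts units, and we derive it from the next lemma, proved in Appendix~\ref{app}. Let $\mathcal Z$ be the set of nonconstant functions on $\XX$ that are the input of a unit in some sigmoidal network.

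\begin{lemma}\label{lem:indep}
If $z_1,\dots,z_q\in\mathcal Z$ and $z_i\ne\pm z_j$ for $i\neq j$, then no nontrivial linear combination of the functions $\tanh z_i$ is affine.
\end{lemma}

\begin{theorem}\label{thm:share}
An invariant representation computed by a sigmoidal network of depth $L$ and size $S$ is also computed by a sigmoidal $\G$-network of depth $L$ and size at most $2S$.
\end{theorem}

\begin{proof}
Let $f$ be an affine function plus a linear combination of functions $\tanh z$, $z\in\mathcal Z$. Collect the terms for $z$ and $-z$, and let $N(f)$ be the set of those $\pm z$ whose coefficient is nonzero. By Lemma~\ref{lem:indep} this set depends only on the function $f$. In particular $N(f\circ g)=N(f)\circ g$.

Let $U'$ be the smallest set that contains $N(\mu_j)$ for each coordinate $\mu_j$ of $\mu$, and contains $N(z)$ whenever it contains $z$. Its elements are of the form $\pm z_u$, so $|U'|\le2S$. Since $\mu$ is invariant, $\G$ acts on $U'$ by $z\mapsto z\circ g^{-1}$. Put $z$ in layer $\ell(z)=1+\max\{\ell(z'):z'\in N(z)\}$, with $\max\emptyset=0$. By induction $\ell(\pm z_u)$ is well defined and at most the layer of $u$, and $\G$ preserves $\ell$. The units with inputs $z\in U'$ form the required network.
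\end{proof}

All the networks we construct are sigmoidal. Our results therefore also hold, up to replacing a size $S$ by $2S$, when $\cost_L$ is defined by arbitrary sigmoidal networks with invariant output.

\section{Nested Symmetries and the Depth Hierarchy}\label{sec:tree}

Consider the tree whose nodes are the words of length at most $L$ over $\{1,\dots,n\}$. A word of length $L-h$ has \emph{height} $h$. An image assigns a number to each of the $d=n^L$ leaves. An automorphism $g$ of the tree is given by a permutation $\pi_v$ for each internal node $v$, through the rule $g(vi)=g(v)\pi_v(i)$. The automorphisms form the iterated wreath product
$$
\G_{n,L}=\Sym(n)\wr\dots\wr\Sym(n).
$$
Let $W$ be the subgroup in which every $\pi_v$ is even. A $\G_{n,L}$-network is in particular a $W$-network.

\begin{theorem}[Depth Hierarchy]\label{thm:tree}
There is $n_0$ such that, for all $n\ge n_0$ and $L\ge2$,
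$$
\cost_L(\G_{n,L},\XX)\le 3Lnd,\qquad \cost_{L-1}(\G_{n,L},\XX)>2^{n^{1/5}}.
$$
More precisely, there is a set $X\subset\{-1,0,1\}^d$, made of several orbits of $\G_{n,L}$, on which every $W$-network of depth $L-1$ and range at most $2^{n^{1/5}}$ is constant.
\end{theorem}

The lower bound rests on three observations.
\begin{enumerate}
\item A unit with a small orbit is fixed by every element of $W$ that fixes a certain small subtree.
\item The nodes can be given types so that the low moments of the types of the children say nothing about the type of the parent.
\item As a result, each layer gains access to the types at only one more height.
\end{enumerate}
We set
$$
r=n^{1/5},\qquad k=\lfloor12r\rfloor,\qquad m=\lfloor\sqrt n\rfloor,
$$
and take $n_0$ so large that $m\ge2$, $n\ge2k+5$ and $5k^2\log m<m$ for $n\ge n_0$.

\subsection{Units with Small Orbits}

A set $T$ of nodes is a \emph{small subtree} if it contains the root, is closed under taking parents, and has at most $k$ nodes at each height. Let $W_{(T)}$ be the subgroup of $W$ that fixes every node of $T$. The next lemma plays the role of the support theorems for symmetric circuits \cite{AD}.

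\begin{lemma}\label{lem:support}
Every subgroup $H\le W$ of index at most $2^r$ contains $W_{(T)}$ for some small subtree $T$.
\end{lemma}

\begin{proof}
Recall that a group is perfect if it is generated by its commutators. We claim that if $Q_1,\dots,Q_p\le W$ are perfect, move pairwise disjoint sets of leaves, and none is contained in $H$, then $p\le2r$.

The $Q_i$ generate their direct product, and its intersection $H_0$ with $H$ has index at most $2^r$ in it. Let $Q_i'$ be the projection to $Q_i$ of $H_0\cap(Q_i\times\dots\times Q_p)$, and $Q_i''$ that of $H_0\cap(Q_1\times\dots\times Q_i)$. Then $|H_0|=\prod|Q_i'|=\prod|Q_i''|$. So $Q_i'\ne Q_i$ for at most $r$ indices, and likewise for $Q_i''$. If $p>2r$, some $i$ has $Q_i'=Q_i''=Q_i$. Given $a,b\in Q_i$, lift $a$ to the first of the two intersections and $b$ to the second. The commutator of the lifts is $[a,b]$, which thus lies in $H$. Hence $Q_i\le H$, a contradiction.

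Let $W_v$ be the subgroup of $W$ that moves only leaves below $v$. It is generated by copies of $\Alt(n)$, so it is perfect. Call $v$ bad if $W_v\not\le H$. By the claim there are at most $2r$ bad nodes at each height, and the parent of a bad node is bad. For a set $F$ of five children of a node $v$, let $Q_F\cong\Alt(5)$ consist of the elements of $W$ for which $\pi_v$ moves only these five children and all other $\pi_{v'}$ are trivial. At each height choose a maximal family of disjoint sets $F$ with $Q_F\not\le H$. It has at most $2r$ members, and their parents are bad.

Let $T$ consist of the root, the bad nodes and the nodes in the chosen sets. This is a small subtree. By maximality, $Q_F\le H$ whenever $F\cap T=\emptyset$. These groups generate $W_{(T)}$, because every internal node has at least five children outside $T$.
\end{proof}

\subsection{Images with Matching Moments}

We use the pigeonhole solution of the Prouhet--Tarry--Escott problem \cite{HW}, a problem also known to be connected with reconstruction from small samples \cite{KR}. As $A$ runs over the $2^m$ subsets of $\{1,\dots,m\}$, the vector $(\sum_{a\in A}a^e)_{0\le e\le k}$ takes at most $\prod_{e=0}^km^{e+2}\le m^{5k^2}<2^m$ values. Two subsets thus have the same vector. Removing their intersection gives disjoint nonempty sets $A,B\subset\{1,\dots,m\}$ with
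\begin{equation}\label{eq:pte}
\sum_{a\in A}a^e=\sum_{b\in B}b^e,\qquad e=0,\dots,k.
\end{equation}

\begin{definition}[Typed Images]
The type of a leaf is its value. An image belongs to $X$ if the internal nodes can be given types in $\{0,\dots,m\}$ obeying the following rules.
\begin{itemize}
\item A node of height one and type $j$ has $j$ children of type $1$, $j$ of type $-1$, and all others of type $0$.
\item A node of greater height and type $j$ has $j$ children of each type in $A$, $m-j$ of each type in $B$, and all others of type $0$.
\end{itemize}
\end{definition}

Since $n\ge m^2\ge 2m$, every type can occur at the root. The types $\tau_I(v)$ are determined by $I$, and $\tau_{g^{-1}I}(v)=\tau_I(gv)$. So $X$ is invariant, and images with different root types lie in different orbits. We need three properties.
\begin{enumerate}
\item[(P1)] The leaves below a node of height one have sum zero.
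\item[(P2)] At each height, the number $c_a(j)$ of children of type $a$ of a node of type $j$ is an affine function of $j$.
\item[(P3)] For a node of height at least two and $1\le e\le k$, the sum of the $e$-th powers of the types of its children is $m\sum_{a\in A}a^e$, whatever its own type.
\end{enumerate}
The last property follows from \eqref{eq:pte}.

\subsection{One Height per Layer}

Say that $f:X\to\R$ is \emph{determined by} $(T,h)$ if $f(I)$ depends only on the types of the nodes of $T$ of height at most $h$. Write $\E_Tf(I)$ for the average of $f(g^{-1}I)$ over $g\in W_{(T)}$.

\begin{lemma}\label{lem:step}
Let $T,T'$ be small subtrees.
\begin{enumerate}
\item[(i)] If $f$ is affine, then $\E_Tf$ is determined by $(T,0)$.
\item[(ii)] If $1\le h\le L-1$ and $f$ is determined by $(T',h-1)$, then $\E_Tf$ is determined by $(T,h)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $g$ uniform in $W_{(T)}$, the permutations $\pi_v$ are independent, and $\pi_v$ is a uniform even permutation of $\{i:vi\notin T\}$. This set has at least $k+2$ elements, so the restriction of $\pi_v$ to at most $k$ of them is a uniform injection. We can therefore sample $g$ on $T'$ from the root downward. Given $gv$, the children of $v$ in $T$ stay fixed, and those in $T'\setminus T$ go to a sample without replacement from the children of $gv$ outside $T$. The samples for different $v$ are independent. If $v\notin T$, then $gv\notin T$, and $gv$ has no children in $T$.

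(i) Let $w\notin T$ be a leaf with parent $v$. Given $gv$, the leaf $gw$ is uniform among the children of $gv$ outside $T$. Their number depends only on $v$. By (P1), their sum is minus the sum of the children of $v$ in $T$. So the expected value of $I$ at $gw$ is determined by $(T,0)$. For $w\in T$ this is obvious, and (i) follows by linearity.

(ii) First condition on $gv$ for all $v\in T'$ of height at least $h$. For $v\in T'$ of height $h$, call \emph{pattern below $v$} the list of types $\tau_I(gw)$, where $w$ runs over the strict descendants of $v$ in $T'$. The patterns are independent, and $f(g^{-1}I)$ is a fixed function of them.

The type of a node determines the multiset of the types of its children. Hence, if $v\in T$, the law of the pattern below $v$ is determined by $(T,h)$. Suppose that $v\notin T$, that $v$ has $q$ children in $T'$, and that $\tau_I(gv)=j$. The probability that these children receive a prescribed list of types, in which $a$ occurs $q_a$ times, is
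$$
\frac{\prod_a\,(c_a(j))_{q_a}}{(n)_q},
$$
where $(x)_q=x(x-1)\cdots(x-q+1)$. By (P2), this is a polynomial in $j$ of degree at most $q$. Given the list, the law of the rest of the pattern depends neither on $j$ nor on $I$.

Since $T'$ has at most $k$ nodes of height $h-1$, the conditional expectation of $f(g^{-1}I)$ is a polynomial of total degree at most $k$ in the variables
$$
\tau_I(gv),\qquad v\in T'\setminus T\ \text{ of height } h,
$$
with coefficients determined by $(T,h)$.

Now condition only on the nodes of height at least $h+1$, and take one monomial of this polynomial. Its expectation is a product over the nodes $w\in T'$ of height $h+1$. The factor for $w$ is the expectation of a monomial of degree at most $k$ in a sample without replacement from a multiset $D$, namely the types of the children of $gw$ outside $T$. This expectation is a symmetric polynomial of degree at most $k$ in the elements of $D$. It is therefore a function of $|D|$ and of the first $k$ power sums of $D$. The number $|D|$ depends only on $w$. By (P3), each power sum is a constant minus the contribution of the children of $w$ in $T$, which have height $h$. Thus the expectation does not depend on the conditioning, and it is determined by $(T,h)$.
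\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tree}]
For the upper bound we define analytic maps $\mu^h$ on $\R^{n^h}$, starting with the identity $\mu^0$. Obtain $\mu^h$ from Lemma~\ref{lem:pool}, with $\phi_i$ equal to $\mu^{h-1}$ applied to the $i$-th of the $n$ blocks of coordinates. Two trees with labeled leaves are isomorphic exactly when the multisets of isomorphism classes of the subtrees at the children of the root agree. By induction, $\mu^h$ is invariant and selective for $\G_{n,h}$. In the network for $\mu^L$, layer $h$ has $2n^h+1$ units for each of the $n^{L-h+1}$ nodes of height $h-1$. These are at most $3nd$ units, and the group permutes them as it permutes the nodes.

For the lower bound, take a $W$-network of depth $L-1$ and range at most $2^r$. Applied to the stabilizer of a unit $u$, Lemma~\ref{lem:support} gives a small subtree $T_u$ with $z_u=\E_{T_u}z_u$. We claim that, on $X$, the input of a unit $u\in U_\ell$ is determined by $(T_u,\ell-1)$. The same is then true of its response, whatever $\eta_u$ is. Indeed, apply $\E_{T_u}$ to \eqref{eq:unit}. The affine term is covered by Lemma~\ref{lem:step}(i). By induction each $a_v$ in the sum is determined by $(T_v,\ell-2)$, so it is covered by Lemma~\ref{lem:step}(ii) with $h=\ell-1$.

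A coordinate of $\mu$ is invariant under $W$. The same argument, with $h=L-1$ and $T$ consisting of the root alone, shows that it is determined by $(T,L-1)$. But the root has height $L$. Hence $\mu$ is constant on $X$.
\end{proof}

\begin{remark}[Comparison with Boolean Circuits]
In terms of the dimension, the lower bound is $2^{d^{1/(5L)}}$. It has the form of H\aa stad's hierarchy for AND/OR circuits \cite{Has}, whose hard functions are also defined on trees. Here the gates are arbitrary functions of weighted sums, and the only constraint is symmetry.
\end{remark}

\section{From Many Layers to One}\label{sec:collapse}

The above proof sampled many children of a node without replacement, which was possible because they were permuted by a large alternating group. We now show that no exponential gap can arise without such a group.

\begin{definition}[Alternating Degree]
For $R\ge1$, let $\alpha_\G(R)$ be the largest $\alpha$ such that some subgroup of $\G$ of index at most $R$ has a homomorphism onto $\Alt(\alpha)$.
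\end{definition}

We always have $\alpha_\G(R)\ge2$. If $\G$ is solvable, then $\alpha_\G(R)\le4$.

\begin{theorem}[Depth Reduction]\label{thm:collapse}
Consider a $\G$-network of depth $L$ and size at most $S$, where $S\ge2$, and let $s=\log S$. There is a sigmoidal $\G$-network of depth one and size at most
$$
(2d+1)\,S^{K^{L-1}}
$$
that separates every pair of images separated by the given network. Here
$$
K=2^{\,C\sqrt{s\,\log(s\,\alpha_\G(S^2))}}
$$
for an absolute constant $C$. If $\G$ is Abelian, one can take $K=s+1$.
\end{theorem}

To prove it we fix two images $I,I'$ and work with functions on the finite set $X=\G I\cup\G I'$. The aim is to express a nonlinear function of a long sum of responses through products of few of them. The set $X$ may be very large, but a subgroup $H$ has at most $2[\G:H]$ orbits on it. This is the only property of $X$ that we use.

\subsection{Interpolating a Function of a Pooled Response}

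We begin with a standard halving argument.

\begin{lemma}\label{lem:half}
Suppose that $(f_1,\dots,f_p):X\to\R^p$ takes at most $M$ values. Then every function of $(f_1,\dots,f_p)$ is a linear combination of products of at most $\log M$ indicators $\mathbf 1[f_i=c]$.
\end{lemma}

\begin{proof}
Let $\nu$ be a nonzero function on the set of values. While its support has more than one point, choose a coordinate that is not constant on the support, and multiply $\nu$ by the indicator of the least frequent value taken there. The support stays nonempty and shrinks by at least half. After at most $\log M$ steps it is one point, and the sum of $\nu$ is nonzero. So no nonzero $\nu$ is orthogonal to all the products.
\end{proof}

Let $H\le\G$ have index at most $S$, and let $O$ be an orbit of $H$ on the units. For $B\subseteq O$ write $z_B=\sum_{v\in B}a_v$. Let $E_j$ be the span of the products of at most $j$ functions, each of which depends on a single response $a_v$, $v\in O$. Thus $z_B\in E_1$ and $E_iE_j\subseteq E_{i+j}$.

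\begin{lemma}\label{lem:sum}
On $X$, every function of $z_O$ belongs to $E_{K_0}$, where
$$
\log K_0=O\Big(\sqrt{s\log(s\,\alpha_\G(S^2))}\Big).
$$
\end{lemma}

We descend through the blocks of $O$, as in Luks's isomorphism algorithm \cite{Luks}. There may be $s$ levels of blocks, so losing even a factor of two at each level would give nothing. The point of the proof is that, at a level with few blocks, every expensive step greatly reduces the number of orbits that remain to be considered.

\begin{proof}
\emph{Blocks.} Fix $v\in O$ and a chain $H_0<H_1<\dots<H_h=H$, where $H_0$ is the stabilizer of $v$ in $H$ and each subgroup is maximal in the next. Put $n_i=[H_i:H_{i-1}]$. Then $\prod n_i=|O|\le S$, and $h\le s$. The blocks of level $i$ are the sets $gH_iv$, $g\in H$. Write $H_B$ for the stabilizer in $H$ of a block $B$. A block $B$ of level $i\ge1$ is a disjoint union of $n=n_i$ blocks $B_1,\dots,B_n$ of level $i-1$, on which $H_B$ induces a primitive permutation group $\Pi$.

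We use Mar\'oti's theorem \cite[Theorem 1.1]{Mar}. It states that a primitive group $\Pi$ of degree $n$ either is one of four Mathieu groups, or has order at most $n^{1+\log n}$, or satisfies
$$
\Alt(m)^r\le\Pi\le\Sym(m)\wr\Sym(r),\qquad n=\binom{m}{j}^{r},
$$
for some integers $r\ge1$ and $1\le j<m$. In the last case $m^r\le n\le S$. The elements of $\Pi$ that fix the first factor and act evenly on it form a subgroup of index at most $2r\le n$, which maps onto $\Alt(m)$. Its preimage in $H_B$ has index at most $[\G:H][H:H_B]\,n\le S^2$ in $\G$. Hence
$$
m\le\alpha:=\min\{\alpha_\G(S^2),S\},\qquad \log|\Pi|\le rm\log m+r\log r\le\alpha s+s^2 .
$$
The vector $Z=(z_{B_1},\dots,z_{B_n})$ takes at most $|\Pi|$ values on each of the at most $2S^2$ orbits of $H_B$ in $X$. In all three cases, it therefore takes at most $2^\Lambda$ values, where $\Lambda=C_0\alpha s^2$ and $C_0\ge2$ is an absolute constant.

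\emph{Two recursions.} For a block $B$ and $Y\subseteq X$, define
$$
\omega_B(Y)=|B|\cdot\#\{\text{orbits of $H_B$ that meet $Y$}\}.
$$
Since $H_{B_c}$ has index $n$ in $H_B$ and $|B|=n|B_c|$,
\begin{equation}\label{eq:omega}
\omega_{B_c}(Y)\le\omega_B(Y)\le n\,\omega_{B_c}(Y).
\end{equation}
Let $Q=2^q$, where the integer $q\ge1$ is chosen below. For an integer $b\ge0$, let $D_i(b)$ be the least $j$ with the following property: whenever $B$ has level $i$ and $\omega_B(Y)<Q^{b+1}$, every function of $z_B$ agrees on $Y$ with an element of $E_j$. Clearly $D_0(b)\le1$. Lemma~\ref{lem:half}, applied to $Z$, and \eqref{eq:omega} give
\begin{equation}\label{eq:large}
D_i(b)\le\Lambda\, D_{i-1}(b).
\end{equation}
We claim that, if $n_i\le Q$, then also
\begin{equation}\label{eq:small}
D_i(b)\le Q^3+\sum_{j=0}^{b}D_{i-1}(j).
\end{equation}

Let $D$ be the right side of \eqref{eq:small}, and let $\omega_B(Y)<Q^{b+1}$. For $\nu:Y\to\R$, write $Z_*\nu(y)=\sum_{Z(x)=y}\nu(x)$. It suffices to show that, if $Z_*\nu\ne0$, then $\sum_x\nu(x)\psi(x)\ne0$ for some $\psi\in E_D$. Indeed, every $\nu$ orthogonal to $E_D$ is then orthogonal to all functions of $Z$, so these lie in the restriction of $E_D$ to $Y$.

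We treat the coordinates $c=1,\dots,n$ in turn. At each step we multiply $\nu$ by a function of $z_{B_c}$, so that $Z_*\nu$ stays nonzero and the $c$-th coordinate becomes constant on its support. We also keep a set $Y'$ containing the support of $\nu$, initially $Y$. Let $V$ be the set of values of the $c$-th coordinate on the current support of $Z_*\nu$.
\begin{itemize}
\item If $|V|\le Q^2$, choose $e_0\in V$ and multiply by $\prod_{e\in V\setminus\{e_0\}}(z_{B_c}-e)$, which belongs to $E_{Q^2}$.
\item If $|V|>Q^2$, consider the sets $Y'_e=\{x\in Y':z_{B_c}(x)=e\}$, $e\in V$. Since $z_{B_c}$ is invariant under $H_{B_c}$, no orbit of this group meets two of them. So some $e\in V$ has $\omega_{B_c}(Y'_e)\le\omega_{B_c}(Y')/Q^2$. By \eqref{eq:omega} and $n\le Q$, we get $\omega_B(Y'_e)\le\omega_B(Y')/Q$. Multiply by $\mathbf 1[z_{B_c}=e]$, and replace $Y'$ by $Y'_e$.
\end{itemize}
After $j$ steps of the second kind, $1\le\omega_B(Y')<Q^{b+1-j}$. Hence $j\le b$, and by \eqref{eq:omega} the indicator used in the next such step agrees on $Y'$ with an element of $E_{D_{i-1}(b-j)}$. Using that element instead has the same effect on $\nu$. There are at most $Q$ steps of the first kind. In total, $\nu$ has been multiplied by some $\psi\in E_D$. At the end, the support of $Z_*(\nu\psi)$ is exactly one point, so $\sum_x\nu(x)\psi(x)\neq0$. This proves \eqref{eq:small}.

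\emph{Solving the recursions.} Let $e_i$ be the number of $j\le i$ with $n_j>Q$. Use \eqref{eq:large} at these levels and \eqref{eq:small} at the others. Since $1+\sum_{j=0}^bi^{j+1}\le(i+1)^{b+1}$, induction gives
$$
D_i(b)\le Q^3\Lambda^{e_i}(i+1)^{b+1}.
$$
We have $e_h\le s/q$ and $h+1\le\Lambda$. Also $\omega_O(X)\le2S^2$, so we may take $Y=X$ with $b=\lfloor(2s+1)/q\rfloor$. Therefore
$$
\log K_0\le3q+\Big(\frac{3s+1}{q}+1\Big)\log\Lambda .
$$
Choose $q=\lceil\sqrt{s\log\Lambda}\,\rceil$. The lemma follows because $\log\Lambda=O(\log(s\alpha))=O(s)$.
\end{proof}

\subsection{Building the Single Layer}

\begin{proof}[Proof of Theorem~\ref{thm:collapse}]
We may assume $U\neq\emptyset$. Let $\G_u$ be the stabilizer of a unit $u$, and $P_u$ the orthogonal projection onto the vectors of $\XX$ fixed by $\G_u$. Then $P_{gu}g=gP_u$. Let $J_k$ be the span of the functions on $X$ that depend on at most $k$ of the vectors $P_ux$. Note that $J_kJ_{k'}\subseteq J_{k+k'}$. We claim that, for $u\in U_\ell$, every function of $z_u$ lies in $J_{K^{\ell-1}}$.

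The input $z_u$ is invariant under $H=\G_u$, which has index at most $S$. Averaging \eqref{eq:unit} over $H$ gives
$$
z_u=\lambda+\sum_Oc_Oz_O,
$$
where $\lambda$ is an affine function of $P_ux$ and $O$ runs over the orbits of $H$ on the earlier layers. This proves the claim for $\ell=1$. For $\ell>1$, the functions $\lambda$ and $z_O$ are invariant under $H$, so together they take at most $2S$ values on $X$. By Lemma~\ref{lem:half}, a function of $z_u$ is a linear combination of products of at most $s+1$ factors, each a function of $\lambda$ or of one $z_O$. Lemma~\ref{lem:sum} and the induction hypothesis now give the claim with $K=(s+1)K_0$, which is within the stated bound.

If $\G$ is Abelian we argue differently. By induction $z_u=\sum_jf_j$, where each $f_j$ depends on at most $K^{\ell-2}$ projections. All the projections commute with $\G$, so the average of $f_j$ over $H$ depends on the same projections as $f_j$. We may thus assume that the $f_j$ are invariant under $H$. Lemma~\ref{lem:half}, applied to them, gives the claim with $K=s+1$.

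Put $k=\lfloor K^{L-1}\rfloor$. After averaging over $\G$, the affine part of a coordinate of $\mu$ is invariant, hence a function of any $P_ux$. So the coordinates of $\mu$ lie in $J_k$. For $\mathbf u\in U^k$ write $P_{\mathbf u}=(P_{u_1},\dots,P_{u_k})$. If $\mu(I)\ne\mu(I')$, averaging over $\G$ shows that, for some $\mathbf u$, the random vectors $P_{\mathbf u}g^{-1}I$ and $P_{\mathbf u}g^{-1}I'$, with $g$ uniform, have different laws. The same is then true for every tuple in the orbit of $\mathbf u$.

Choose a representative $\mathbf u$ of each orbit of $\G$ on $U^k$, with stabilizer $\G_{\mathbf u}$. Apply Lemma~\ref{lem:pool} to the linear maps $P_{\mathbf u}g^{-1}$, indexed by the cosets $g\G_{\mathbf u}$. Together, the resulting sums form a sigmoidal $\G$-network of depth one and size
$$
(2d+1)\sum_{\mathbf u}[\G:\G_{\mathbf u}]=(2d+1)|U|^k.
$$
This network does not depend on $I,I'$, and it separates them whenever $\mu$ does.
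\end{proof}

\subsection{Sharpness for Abelian Groups}

Abelian groups are the standing assumption of the selectivity results in \cite{ARP}. For them, Theorem~\ref{thm:collapse} gives
\begin{equation}\label{eq:ab}
\log\cost_1\le(1+\log\cost_L)^L+\log(2d+1)
\end{equation}
whenever $\cost_L\ge2$. This is asymptotically exact, as shown by the symmetry group of the parity function, which was used for formulas in \cite{Ros}.

\begin{theorem}\label{thm:parity}
Let $\G$ be the group of sign changes of an even number of coordinates of $\R^d$, where $d=n^L$. For fixed $L$ and $n\to\infty$,
$$
\log\cost_1(\G,\XX)=(1+o(1))\,d,\qquad\log\cost_L(\G,\XX)=(1+o(1))\,d^{1/L}.
$$
\end{theorem}

\begin{proof}
On the orbits of $(1,\dots,1)$ and $(-1,1,\dots,1)$, any $d-1$ coordinates are uniformly distributed. A selective $\G$-network of depth one must therefore have a unit whose input involves every coordinate. Such a unit has trivial stabilizer, so $\cost_1\ge2^{d-1}$. The lower bound for $\cost_L$ follows from Theorem~\ref{thm:collapse}, and $\cost_1\le(2d+1)2^{d-1}$ was shown in Section~\ref{sec:def}.

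It remains to show that $\cost_L\le3Ld\,2^n$. Place the coordinates at the leaves of the $n$-ary tree of height $L$. For each node $v$ we build a map $\mu_v^+$ that is invariant and selective for the even sign changes below $v$, together with its composition $\mu_v^-$ with an odd sign change. At a leaf, $\mu_v^\pm(I)=\pm I_v$. At a node with children $v_1,\dots,v_n$, obtain $\mu_v^+$ from Lemma~\ref{lem:pool} applied to the maps $(\mu_{v_1}^{\sigma_1},\dots,\mu_{v_n}^{\sigma_n})$ with $\prod\sigma_i=1$. The same sums over $\prod\sigma_i=-1$ give $\mu_v^-$.

A sign change permutes these units by multiplying each $\sigma_i$ by its parity below $v_i$, which gives invariance. If $\mu_v^+(I)=\mu_v^+(I')$, then for some $\sigma$ with $\prod\sigma_i=1$ we have $\mu_{v_i}^+(I)=\mu_{v_i}^{\sigma_i}(I')$ for all $i$, which gives selectivity. Layer $h$ has $n^{L-h}2^n(2n^h+1)\le3d\,2^n$ units.
\end{proof}

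\section{A Dichotomy for All Finite Groups}\label{sec:dich}

Theorem~\ref{thm:collapse} shows that a large alternating degree is necessary for an exponential gap. We now show that it is sufficient, at every depth and whatever the rest of the group looks like.

\begin{theorem}\label{thm:transfer}
There is an absolute constant $C_1$ with the following property. Let $L\ge2$, and suppose that $\alpha=\alpha_\G(R)\ge C_1^L$. Then $\G$ has a permutation representation of dimension at most $(R\alpha)^2$, containing a union $\DD$ of two orbits, such that
$$
\cost_L(\G,\DD)\le L(R\alpha)^3,\qquad\cost_{L-1}(\G,\DD)>2^{\alpha^{1/(6L)}}.
$$
\end{theorem}

\begin{proof}
Let $\varphi:H\to\Alt(\alpha)$ be onto, with $[\G:H]\le R$. Inducing this action gives a $\G$-set $\Omega$ of at most $R\alpha$ points, with a subset $\Omega_0$ of $\alpha$ points on which $H$ acts through $\varphi$. Let $\XX=\R^{\Omega\times\Omega}$ and $n=\lfloor(\alpha/2)^{1/L}\rfloor$. For large $C_1$ we have $n\ge n_0$ and $n^{1/5}\ge\alpha^{1/(6L)}$. We use $W$, $X$, $m$ and $A$ as in Section~\ref{sec:tree}.

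The tree has at most $2n^L\le\alpha$ nodes, which we identify with points of $\Omega_0$. Since $W$ is perfect, it acts on them by even permutations, so $W\le\Alt(\alpha)$. For $I\in\R^{n^L}$, let $M(I)\in\XX$ have entry $1$ at $(u,v)$ when $v$ is a child of $u$, entry $I_v$ at $(v,v)$ when $v$ is a leaf, and zeros elsewhere. The map $M$ is affine, and $gM(I)=M(\varphi(g)I)$ for $g\in\varphi^{-1}(W)$. Choose $I,I'\in X$ with different root types, and let $\DD=\G M(I)\cup\G M(I')$.

For the upper bound, put $\gamma_1=1$ and $\gamma_h=\min A$ for $h\ge2$. For a matrix $M\in\XX$ define
$$
f_u^0=M_{uu},\qquad f_u^h=\sum_{v\ne u}\mathbf 1\big[f_v^{h-1}+(m+2)M_{uv}=\gamma_h+m+2\big].
$$
On $M(I)$ and $M(I')$, induction shows that $f_u^h$ is the type of $u$ if $u$ is a node of height $h$, and zero otherwise. Indeed, the sum counts the children of $u$ of height $h-1$ and type $\gamma_h$. So the invariant function $\sum_uf_u^L$ returns the root type, and in particular the two orbits are distinct. On $\DD$, the arguments of the indicators lie in $\{-1,\dots,2m+2\}$. By the linear independence noted in Lemma~\ref{lem:pool}, each indicator agrees there with a linear combination of $2m+4$ translates of $\tanh$. We get a sigmoidal $\G$-network of size at most $L(2m+4)|\Omega|^2\le L(R\alpha)^3$.

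For the lower bound, compose a $\G$-network of depth $L-1$ with the affine map $M$. Units in the same orbit of $\ker\varphi$ now have the same input and nonlinearity, and can be merged. The result is a $W$-network whose range is no larger. If it separates $I$ from $I'$, this range exceeds $2^{n^{1/5}}$ by Theorem~\ref{thm:tree}.
\end{proof}

\begin{definition}[Exponential Gap]
A class $\mathcal C$ of finite groups has an exponential gap between depths $L'<L$ if there is $\epsilon>0$ with the following property. For arbitrarily large $S$, there exist $\G\in\mathcal C$, an orthogonal representation of $\G$ of dimension at most $S$, and a union of orbits $\DD$ such that
$$
\cost_L(\G,\DD)\le S,\qquad\cost_{L'}(\G,\DD)\ge2^{S^\epsilon}.
$$
\end{definition}

\begin{theorem}[Dichotomy]\label{thm:dich}
For any class $\mathcal C$ of finite groups, the following are equivalent.
\begin{enumerate}
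\item[(a)] There is an exponential gap between some pair of depths $1\le L'<L$.
\item[(b)] There is an exponential gap between depths $L-1$ and $L$ for every $L\ge2$.
\item[(c)] There is $\delta>0$ such that, for arbitrarily large $R$, some $\G\in\mathcal C$ has $\alpha_\G(R)\ge R^\delta$.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (b) implies (a). If (c) holds, apply Theorem~\ref{thm:transfer} and put $S=L(R\alpha)^3\le L\alpha^{3+3/\delta}$. For large $R$, the number $\alpha^{1/(6L)}$ is at least a fixed positive power of $S$, which gives (b). If (c) fails, then $\alpha_\G(R)=R^{o(1)}$ uniformly over $\mathcal C$. Theorem~\ref{thm:collapse} then applies with $K=S^{o(1)}$. For fixed $L$, the inequalities $d\le S$ and $\cost_L\le S$ imply $\cost_{L'}\le\cost_1\le2^{S^{o(1)}}$, so (a) fails.
\end{proof}

\begin{remark}[Graph Networks]
For $\G=\Sym(N)$ with $N\ge C_1^L$, the proof of Theorem~\ref{thm:transfer} works with $\Omega=\Omega_0=\{1,\dots,N\}$. It gives two directed graphs with labeled vertices that are separated by $L$ layers of tensors of order two. With $L-1$ layers, the order must exceed $N^{1/(6L)}/\log N$, whatever the nonlinearities and the number of channels.
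\end{remark}

\section{Discussion}\label{sec:end}

Whether a fixed number of layers can be exponentially cheaper than a smaller number is decided by the group. For nested permutations, the distributions of distributions proposed in \cite{ARP} use exactly as many layers as any efficient $\G$-network needs. Two questions remain open.
\begin{itemize}
\item \emph{The exact gap for solvable groups.} For fixed $L$ and $d\le S$, the worst case of $\log\cost_1$ given $\cost_L\le S$ lies between $(1-o(1))(\log S)^L$ and $2^{O(\sqrt{\log S\log\log S})}$. We do not know which is closer to the truth.
\item \emph{Networks without weight sharing.} Theorem~\ref{thm:share} requires sigmoidal units and exact invariance. Our lower bounds do not cover unconstrained ReLU networks, or networks that are only approximately invariant. General depth lower bounds for approximation are known to face barriers from circuit complexity \cite{VS}.
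\end{itemize}
We end with two comments on the setting of \cite{ARP}.

\noindent\emph{Rigid motions and rearrangements of parts.} The group generated by the cyclic translations, rotations and reflections of a square pixel grid is solvable, and so are iterated wreath products of cyclic groups. For such transformations, no fixed depth gives an exponential saving in the number of units. Such a saving becomes possible when many parts can be freely exchanged. These statements concern exact selectivity, and not the stability of the representation.

\noindent\emph{Labeled examples.} Take two equally likely orbits of typed images as the classes of a classification problem. With the small representation of depth $L$, one labeled example per class gives zero error. With a representation of depth $L-1$ and range at most $2^{n^{1/5}}$, every classifier has error $1/2$, however many labels it is given.

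\begin{thebibliography}{99}

\bibitem{Amir} \textsc{Amir, T., Gortler, S.~J., Avni, I., Ravina, R. \& Dym, N.} (2023) Neural injective functions for multisets, measures and graphs via a finite witness theorem. \emph{NeurIPS}.

\bibitem{AD} \textsc{Anderson, M. \& Dawar, A.} (2017) On symmetric circuits and fixed-point logics. \emph{Theory Comput. Syst.}, \textbf{60}.

\bibitem{ALR} \textsc{Anselmi, F., Leibo, J.~Z., Rosasco, L., Mutch, J., Tacchetti, A. \& Poggio, T.} (2013) Unsupervised learning of invariant representations in hierarchical architectures. arXiv:1311.4158.

\bibitem{ARP} \textsc{Anselmi, F., Rosasco, L. \& Poggio, T.} (2015) On invariance and selectivity in representation learning. arXiv:1503.05938.

\bibitem{Ax} \textsc{Ax, J.} (1971) On Schanuel's conjectures. \emph{Ann. of Math.}, \textbf{93}, 252--268.

\bibitem{BT} \textsc{Balan, R. \& Tsoukanis, E.} (2023) G-invariant representations using coorbits: injectivity properties. arXiv:2310.16365.

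\bibitem{CIMP} \textsc{Cahill, J., Iverson, J.~W., Mixon, D.~G. \& Packer, D.} (2022) Group-invariant max filtering. arXiv:2205.14039.

\bibitem{DDPS} \textsc{Dawar, A., Dwivedi, P., Pago, B. \& Seppelt, T.} (2026) Depth hierarchies for symmetric algebraic circuits. arXiv:2611.23541.

\bibitem{DG} \textsc{Dym, N. \& Gortler, S.~J.} (2022) Low dimensional invariant embeddings for universal geometric learning. arXiv:2205.02956.

\bibitem{ES} \textsc{Eldan, R. \& Shamir, O.} (2016) The power of depth for feedforward neural networks. \emph{COLT}.

\bibitem{HW} \textsc{Hardy, G.~H. \& Wright, E.~M.} (1979) \emph{An Introduction to the Theory of Numbers}, 5th ed., Chapter XXI. Oxford University Press.

\bibitem{Has} \textsc{H\aa stad, J.} (1986) Almost optimal lower bounds for small depth circuits. \emph{STOC}.

\bibitem{HR} \textsc{He, W. \& Rossman, B.} (2022) Symmetric formulas for products of permutations. arXiv:2211.15520.

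\bibitem{KR} \textsc{Krasikov, I. \& Roditty, Y.} (1997) On a reconstruction problem for sequences. \emph{J. Combin. Theory Ser. A}, \textbf{77}.

\bibitem{Luks} \textsc{Luks, E.~M.} (1982) Isomorphism of graphs of bounded valence can be tested in polynomial time. \emph{J. Comput. System Sci.}, \textbf{25}, 42--65.

\bibitem{Maron} \textsc{Maron, H., Fetaya, E., Segol, N. \& Lipman, Y.} (2019) On the universality of invariant networks. arXiv:1901.09342.

\bibitem{Mar} \textsc{Mar\'oti, A.} (2002) On the orders of primitive groups. \emph{J. Algebra}, \textbf{258}, 631--640.

\bibitem{Pacini} \textsc{Pacini, M., Dong, X., Lepri, B. \& Santin, G.} (2024) Separation power of equivariant neural networks. arXiv:2406.08966.

\bibitem{Rav} \textsc{Ravanbakhsh, S.} (2020) Universal equivariant multilayer perceptrons. arXiv:2002.02912.

\bibitem{Ros} \textsc{Rossman, B.} (2019) Subspace-invariant $\mathrm{AC}^0$ formulas. \emph{Log. Methods Comput. Sci.}, \textbf{15}.

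\bibitem{Safran} \textsc{Safran, I.} (2026) Every layer counts: an exponential $L_2$ depth hierarchy for ReLU networks. arXiv:2608.23877.

\bibitem{SMBK} \textsc{Shahverdi, V., Marchetti, G.~L., B\"okman, G. \& Kohn, K.} (2026) Identifiable equivariant networks are layerwise equivariant. arXiv:2601.21645.

\bibitem{Suss} \textsc{Sussmann, H.~J.} (1992) Uniqueness of the weights for minimal feedforward nets with a given input-output map. \emph{Neural Networks}, \textbf{5}, 589--593.

\bibitem{Tel} \textsc{Telgarsky, M.} (2016) Benefits of depth in neural networks. \emph{COLT}.

\bibitem{VS} \textsc{Vardi, G. \& Shamir, O.} (2020) Neural networks with small weights and depth-separation barriers. \emph{NeurIPS}.

\bibitem{VB} \textsc{Vla\v{c}i\'c, V. \& B\"olcskei, H.} (2021) Affine symmetries and neural network identifiability. \emph{Adv. Math.}, \textbf{376}.

\bibitem{WAR} \textsc{Wang, R., Albooyeh, M. \& Ravanbakhsh, S.} (2020) Equivariant maps for hierarchical structures. arXiv:2006.03627.

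\bibitem{ZB} \textsc{Zweig, A. \& Bruna, J.} (2022) Exponential separations in symmetric neural networks. arXiv:2206.01266.

\end{thebibliography}

\appendix
\section{Independence of Sigmoidal Units}\label{app}

Lemma~\ref{lem:indep} is a form of the identifiability theorem of Vla\v{c}i\'c and B\"olcskei \cite{VB}. For completeness we derive it from the following theorem of Ax \cite{Ax}. If $y_1,\dots,y_p\in\C[[x_1,\dots,x_d]]$ have no constant term and are linearly independent over $\mathbb Q$, then
$$
\operatorname{trdeg}_{\C}\C(y_1,\dots,y_p,e^{y_1},\dots,e^{y_p})\ge p+\operatorname{rank}\big(\partial y_i/\partial x_j\big).
$$

\begin{proof}[Proof of Lemma~\ref{lem:indep}]
By placing networks side by side, we may assume that all the $z_i$ are inputs of units in one network. Its inputs $z_u$ are real analytic on $\R^d$, and we identify them with their Taylor series at the origin. The coordinates $x_1,\dots,x_d$ and the functions $z_u-z_u(0)$ generate a free Abelian group under addition. Let $y_1,\dots,y_p$ be a basis of this group. Its Jacobian has rank $d$, and
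$$
z_u=b_u+\scal{\beta_u}{y},\qquad b_u\in\R,\quad\beta_u\in\mathbb Z^p.
$$
Each response $\tanh z_u$ is a rational function of $e^{y_1},\dots,e^{y_p}$. By \eqref{eq:unit}, every $z_u$, and hence every $y_j$, lies in $\C(x,e^y)$. Ax's theorem now shows that the $d+p$ functions $x_1,\dots,x_d,e^{y_1},\dots,e^{y_p}$ are algebraically independent.

Suppose that $\sum_ic_i\tanh z_i$ is affine. By algebraic independence, this relation is an identity of rational functions in $d+p$ independent variables. So the affine function is a constant $c_0$, and
$$
\sum_ic_i\tanh\big(b_i+\scal{\beta_i}{\xi}\big)=c_0,\qquad\forall\xi\in\R^p .
$$
Here $\beta_i\neq0$, and the pairs $(\beta_i,b_i)$ are distinct up to sign. We finish as in the one layer case \cite{Suss}. Restricting to a generic line through the origin, and changing signs where needed, gives $\sum_ic_i\tanh(b_i+\kappa_i\zeta)=c_0$, with $\kappa_i>0$ and distinct pairs $(\kappa_i,b_i)$. This identity extends meromorphically to $\zeta\in\C$. If some $c_i$ is nonzero, choose such an $i$ with $\kappa_i$ maximal. The $i$-th term has a pole at $\zeta=(-b_i+\tfrac{\pi}{2}\sqrt{-1})/\kappa_i$, and no other term with a nonzero coefficient does. This is a contradiction.
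\end{proof}

\end{document}
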